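\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\usepackage[section]{algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ket}[1]{|#1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sym}{sym}

\begin{document}
\title{A Subquadratic Quantum Algorithm for Exact Matrix-Vector Products,
with Applications to LPs and SDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We present a quantum algorithm that multiplies a stored $n\times n$ integer
matrix by an arbitrary vector \emph{exactly} in time $\tO(n^{1.5+\gamma})$, for
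any constant $\gamma>0$. The matrix is preprocessed classically, in polynomial
time, into a QRAM data structure. Preprocessing time $n^{2+\delta}$ already gives
products in time $n^{2-\Omega(\delta)}$, so online matrix-vector multiplication
over the integers or a finite field takes truly subcubic quantum time. We use the
algorithm to compute the residuals in the quantum interior point method of
Kerenidis and Prakash without reading the constraints. After the constraint
matrix has been preprocessed, the method runs in time
$\tO(n^3\kappa+n^{3.5+\gamma})$ for SDPs and $\tO(n^{1.5+\gamma}\kappa^3)$ for
LPs, where $\kappa$ bounds the condition number of the Newton matrices. The primal
solution is exactly feasible, and the dependence on the error in the dual
constraints is polylogarithmic.
\end{abstract}

\section{Introduction}

Interior point methods are the standard way to solve linear programs (LPs) and
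semidefinite programs (SDPs) to high precision. An SDP is specified by a vector
$c\in\R^m$ and symmetric matrices $A^{(1)},\dots,A^{(m)},B\in\R^{n\times n}$. We
identify matrices with their vectorizations and write $\A$ for the $m\times n^2$
matrix with rows $A^{(k)}$, which we take to be linearly independent. The primal
and dual programs are
\[
\min\{c^Tx \mid \A^Tx-B\succeq0\},\qquad
\max\{\Tr(BY)\mid \A Y=c,\ Y\succeq0\}.
\]
An LP is the case of diagonal matrices. We are interested in dense instances, for
which the input has about $n^4$ entries for an SDP and $n^2$ for an LP. The best
known classical running time for such SDPs is $n^{4.5+o(1)}$ \cite{HJSTZ,SZ26}.

Kerenidis and Prakash \cite{KP18} introduced a quantum interior point method. It
stores $\A$ in a QRAM (a classical memory that can be read in superposition),
solves each Newton system with a quantum linear system solver, and recovers the
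step by tomography. Its stated running time is $\tO(n^{2.5}\mu\kappa^3/\xi^2)$ for
SDPs and $\tO(n^{1.5}\mu\kappa^3/\xi^2)$ for LPs. Here $\kappa$ is a condition
number, and $\mu$ is a factor coming from the data structure that can be as large
as $n$ for SDPs and $\sqrt n$ for LPs. The parameter $\xi$ is the amount by which
the output violates the constraints. It appears because tomography errors are
never corrected, so the iterates drift away from the feasible set.

To correct the drift one needs the residuals $\A^Tx-B-S$ and $c-\A Y$, where $S$
is the current slack matrix. Later methods that maintain feasibility or use
iterative refinement \cite{ANTZ,HMANT} compute such products classically. This
reads the whole input in every iteration, and adds $n^{4.5}$ to the running time
for SDPs and $n^{2.5}$ for LPs \cite{Dal23}. The method of \cite{HJSTZq} avoids it
at the price of a polynomial dependence on the condition numbers of the slack
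matrices. It has also been proposed to prepare the residual as a quantum state
\cite{MWSYT}, but the amplitude of that state shrinks with the residual.

The model of \cite{KP18} allows the constraint matrix to be preprocessed, and this
matrix is the same in every iteration. This suggests the following question.
\begin{quote}
\emph{Is there a QRAM data structure from which a product with a dense matrix can
be computed exactly, in polynomially less time than it takes to read the matrix?}
\end{quote}
The known evidence points the other way. Without preprocessing, an exact product
with an $n\times n$ matrix needs $\Omega(n^2)$ quantum queries, and the quantum
speedups of \cite{CGW24} are for approximate products. The block encodings of
\cite{KP18}, combined with optimal tomography, also give time $n^2$. Classically,
the question is the online matrix-vector multiplication problem, which is
conjectured to need time $n^{2-o(1)}$ per vector after polynomial preprocessing
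\cite{HKNS}, and for which only subpolynomial savings are known \cite{W07,LW17}.
Over the Boolean semiring, Grover search gives time $\tO(n^{1.5})$, but search does
not help to add numbers. We know of no earlier truly subquadratic algorithm,
classical or quantum, over the integers or a finite field.

\subsection{Our techniques and results}

We answer the question affirmatively. For every constant $\gamma>0$ there is a
constant $K$ such that, for any block size $1\le r\le n$, an integer matrix can be
stored with (Theorem~\ref{thm:exact})
\[
\text{preprocessing time }\tO(n^2r^K),\qquad
\text{time per exact product }\tO\big(n^2/r^{1/2-\gamma}\big).
\]
The choice $r=n$ gives time $\tO(n^{1.5+\gamma})$. Smaller blocks show that $k\le n$
adaptively chosen products take total time $\tO(n^2k^{1-\beta})$,
\emph{preprocessing included}, for an absolute constant $\beta>0$. Hence the
online matrix-vector conjecture over the integers or a finite field is false for
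quantum algorithms with QRAM.

The algorithm computes an integer vector by estimating it well enough to round it.
For a $0/1$ vector and a block encoding of the matrix with normalization $\alpha$,
this takes about $n\alpha$ uses of the block encoding. There are two independent
reasons why $\alpha$ is of order $n$ for a $0/1$ matrix, and both must be removed.

The first is that the spectral norm may be of order $n$. We deal with this by
working modulo small primes. Modulo a prime $p$, every matrix is congruent to an
integer matrix of norm $O(p\sqrt n)$, and Chinese remaindering recovers the
original product. The cost therefore stops growing polynomially with the
precision once the relative error is below $1/\sqrt n$.

The second is the factor $\mu$, the ratio between the normalization and the
spectral norm. Here we rely on the feedback reduction from OpenAI's solution of
the unitary synthesis problem \cite{OAI26}; see also \cite{HOZ26,Lin26}. The small
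corner, the feedback identity and the Fourier-sparse encoders in
Section~\ref{sec:ds} come from that line of work. Its oracles have addresses of
$\mathrm{polylog}(n)$ bits, which gives only a quasi-polynomial bound on the size
of the table. We need polynomial size, so we run the reduction with a constant
number of phases, treat the encoders recursively, and include a full proof.

We then return to the interior point method. After polynomial time preprocessing
of $\A$ alone, we obtain running times (Theorems~\ref{thm:sdp} and~\ref{thm:lp})
\[
\tO(n^3\kappa+n^{3.5+\gamma})\ \text{ for SDPs},\qquad
\tO(n^{1.5+\gamma}\kappa^3)\ \text{ for LPs}.
\]
The factors $\mu/\xi^2$ of \cite{KP18} and the classical passes over the input are
both gone. For well conditioned instances these bounds are sublinear in the input
size, and $\xi$ and the duality gap enter only through logarithms. For LPs we also
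show that one exact product for every $\sqrt n$ iterations is enough to stop the
drift.

Section~\ref{sec:prelim} contains the preliminaries and Section~\ref{sec:ds} the
data structure. Section~\ref{sec:exact} gives the algorithm for exact products.
Section~\ref{sec:step} analyzes an inexact Newton step, and Section~\ref{sec:ipm}
presents the interior point method.

\section{Preliminaries}\label{sec:prelim}

We write $\norm{\cdot}$ for the Euclidean norm of a vector and the spectral norm of
a matrix, $\norm{\cdot}_F$ for the Frobenius norm, and $\sym(X)=(X+X^T)/2$.
Logarithms are to base $2$. The constant $\gamma\in(0,1/4]$ is fixed throughout.
The notation $\tO$ hides factors polynomial in the bit length of the input numbers
and in the logarithms of the dimensions, of $\kappa$, and of the inverse accuracies
and failure probabilities. The accuracies are fixed before preprocessing. All
failure probabilities are taken small enough for a union bound over the run.

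\subsection{Linear algebra}

The first lemma is the upper barrier argument of \cite{BSS}.

\begin{lemma}\label{lem:corner}
Let $v_1,\dots,v_n\in\mathbb C^k$ satisfy $\sum_iv_iv_i^*=I$, with $n\ge32k$. One
can find in polynomial time a set $\mathcal I$ of $k$ indices with
$\norm{\sum_{i\in\mathcal I}v_iv_i^*}\le1/4$.
\end{lemma}
\begin{proof}
We maintain the sum $X$ of the chosen terms and a number $u>\norm X$ with
$\Tr(uI-X)^{-1}\le8k$, starting from $X=0$ and $u=1/8$. Let $\delta=1/(8k)$ and
$R=((u+\delta)I-X)^{-1}$, so that $\Tr R+\delta\Tr R^2\le\Tr(uI-X)^{-1}\le8k$. The
scores $v_i^*R^2v_i/(\delta\Tr R^2)+v_i^*Rv_i$ sum to $1/\delta+\Tr R\le16k$. Some
vector $v$ not yet chosen therefore has score at most $16/31$. As $v^*Rv<1$, we
have $X+vv^*\prec(u+\delta)I$, and the Sherman--Morrison formula gives
\[
\Tr((u+\delta)I-X-vv^*)^{-1}=\Tr R+\frac{v^*R^2v}{1-v^*Rv}
\le\Tr R+\delta\Tr R^2\le8k .
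\]
We choose $v$ and increase $u$ by $\delta$. After $k$ steps $u=1/4$.
\end{proof}

\begin{lemma}\label{lem:lift}
For every $A\in\Z^{r\times r}$ and integer $p\ge2$, one can find in expected
polynomial time an integer matrix $A_p\equiv A\pmod p$ with
$\norm{A_p}=O(p\sqrt r)$.
\end{lemma}
\begin{proof}
Let an entry have residue $a\in\{0,\dots,p-1\}$. Replace it by $a-p$ with
probability $a/p$ and by $a$ otherwise, independently for all entries. The new
entries have mean zero and absolute value at most $p$. A matrix with independent
entries of this kind has norm $O(p\sqrt r)$ with probability at least $1/2$
\cite[Section 4.4]{Ver}. We compute the norm and resample if it is too large.
\end{proof}

\subsection{Quantum procedures}

As in \cite{KP18}, the memory is written classically and read in superposition,
each at cost $\tO(1)$. A \emph{block encoding} of $A$ with \emph{normalization}
$\alpha$ is a circuit whose block with all ancillas zero is $A/\alpha$. A use of it
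may be controlled or inverted. Vectors are treated as matrices with one column.
The procedures below reach error $\varepsilon$ with overhead
$\mathrm{polylog}(1/\varepsilon)$, and we omit these errors.

\begin{fact}[\cite{KP17,CGJ,GSLW}]\label{fact}
\begin{enumerate}
\item After being stored in nearly linear time, a matrix or vector $A$ has a block
encoding with normalization $\norm A_F$, and a diagonal matrix has one with
normalization $\norm A$. Both take time $\tO(1)$. Sums and products of block
encoded matrices are block encoded, and the normalizations add and multiply.
\item Normalization $\alpha$ can be changed to any $\alpha'\ge2\norm A$ with
$\tO(1+\alpha/\alpha')$ uses.
\item If an isometry $V$ is block encoded with normalization
$1/\sin(\pi/(4l+2))$ for an integer $l$, then $2l+1$ uses and $O(l)$ reflections
apply $V$ exactly.
\item Let $M$ be block encoded with normalization $O(1)$, let
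$\norm{M^{-1}}\le\kappa$, and let $g$ be a stored vector. With $\tO(\kappa)$ uses,
and $\tO(\kappa)$ further time, one can prepare the state proportional to
$M^{-1}g$, or estimate $\norm{M^{-1}g}$ to any constant relative error.
\end{enumerate}
\end{fact}

The next two lemmas are known forms of vector state tomography
\cite{KP18,ACGN,CGW24}. We prove them because we need the running time and a bound
on every coordinate. Dimensions are padded to powers of two.

\begin{lemma}\label{lem:sample}
Suppose that the component of a state with all ancillas zero is
$a\ket0\ket0+\ket1\sum_{i<N}\psi_i\ket i$. From $\tO(N/\theta^2)$ copies, and in
that time, one can estimate $2\,\mathrm{Re}(\bar a\psi_i)$ to error
$\theta/\sqrt N$ for all $i$.
\end{lemma}
\begin{proof}
Measure the ancillas in the standard basis and the other qubits in the Hadamard
basis, with outcome $(s,j)$. Set $g_i=(-1)^{s+i\cdot j}$ if the ancillas are zero
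and $g_i=0$ otherwise. Then $g_i$ is the value of the observable
$X\otimes X^{i}\otimes\ket0\langle0|$, where $X^i$ flips the bits in the support of
$i$. Its mean is $2\,\mathrm{Re}(\bar a\psi_i)$, and Hoeffding's inequality gives
the number of copies. All $N$ averages are obtained by one fast Walsh--Hadamard
transform of the signed histogram of the outcomes.
\end{proof}

\begin{lemma}\label{lem:tom}
Let $\psi\in\R^N$ have a block encoding with normalization $\alpha$ that takes time
$T$, and let $0<\eta<1$. In time $\tO(NT/\eta)$ one can estimate every coordinate
of $\psi$ to error $\eta\alpha/\sqrt N$.
\end{lemma}
\begin{proof}
Scale so that $\alpha=1$. We keep a stored vector $w$ with $\norm{\psi-w}\le\theta$,
starting from $w=0$ and $\theta=1$. The vector $\psi-w$ has a block encoding with
normalization at most $3$, which we change to $2\theta$ with $\tO(1/\theta)$ uses.
Running it controlled on a qubit in the state $\ket+$ gives a state to which
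Lemma~\ref{lem:sample} applies. From $\tO(N)$ copies we estimate
$(\psi-w)/(2\theta)$ to error $1/(4\sqrt N)$ per coordinate. The corrected $w$ has
error $\theta/(2\sqrt N)$ per coordinate, so we can halve $\theta$. We stop when
$\theta\le\eta$, and the costs form a geometric series.
\end{proof}

\section{A QRAM data structure for dense matrices}\label{sec:ds}

A \emph{program} for a unitary $U$ is a circuit that applies $U$ and returns its
ancillas to zero. Each of its steps takes time $\tO(1)$. A step is either
independent of $U$, or applies a permutation of basis states or a single qubit gate
that is listed in the QRAM at an address held in other registers. Unused addresses
hold the identity.

In the programs we construct, the sequence of steps depends only on the dimension
$n$ of $U$. For a family $(U_a)$ of such unitaries, we can therefore apply
$\sum_a\ket a\langle a|\otimes U_a$ with the same number of steps, by storing a
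table for each $U_a$ and prefixing every address with $a$. We refer to this as one
\emph{call of size $n$}.

\subsection{Block encodings from small calls}

The first lemma is the binary tree of \cite{KP17} with matrices in place of numbers.

\begin{lemma}\label{lem:tall}
Let $W$ be an $hr\times r$ matrix with $\norm W\le1/2$, where $h$ is a power of
two. Then $W$ has a block encoding with normalization $1$ that consists of
$\log(2h)$ calls of size $2r$ and uses $2h-1$ stored unitaries.
\end{lemma}
\begin{proof}
Append $(I-W^*W)^{1/2}$ and zero rows below $W$ to get an isometry with $2hr$ rows.
An isometry with $2r$ rows is applied by completing it to a unitary and using a
fresh qubit. For a taller one, factor its upper and lower halves as $Q_0R_0$ and
$Q_1R_1$, where the $Q_i$ are isometries and the $R_i$ are $r\times r$. The matrix
$\binom{R_0}{R_1}$ is an isometry with $2r$ rows. Apply it, and then recursively
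apply $Q_0$ or $Q_1$ according to the fresh qubit. Each level of the resulting tree
is one call.
\end{proof}

\begin{lemma}\label{lem:sparse}
Let an isometry $V$ be partitioned into $h\times b$ blocks of size at most
$r\times r$. Suppose that $\norm{V-V_0}\le b^{-1/2}$ for a matrix $V_0$ with at most
$d$ nonzero blocks in each block row. Then $V$ can be applied exactly with
$O(\sqrt d\log(2hb))$ calls of size $2r$ and other steps, using $O(hb)$ stored
unitaries.
\end{lemma}
\begin{proof}
Pad the blocks with zeros. For each block row $i$, choose a probability
distribution $\pi_i$ on the block columns such that $\pi_i(j)\ge1/(2b)$ for all
$j$, and $\pi_i(j)\ge1/(2d)$ whenever $(V_0)_{ij}\ne0$. Let $W_j$ be the block
column with blocks $V_{ij}/\sqrt{\pi_i(j)}$, and put $R=V-V_0$. Since $V_{ij}=R_{ij}$
whenever $(V_0)_{ij}=0$,
\[
W_j^*W_j\preceq2d\sum_iV_{ij}^*V_{ij}+2b\sum_iR_{ij}^*R_{ij}\preceq(2d+2)I .
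\]
Choose $l=O(\sqrt d)$ so that $\Lambda=1/\sin(\pi/(4l+2))$ is at least
$2\sqrt{2d+2}$. Controlled on $j$, apply $W_j/\Lambda$ by Lemma~\ref{lem:tall}.
Then, controlled on $i$, invert the preparation of $\sum_j\sqrt{\pi_i(j)}\ket j$,
which takes $O(\log 2b)$ steps. This block encodes $V$ with normalization
$\Lambda$, and part 3 of Fact~\ref{fact} finishes the proof.
\end{proof}

\subsection{The feedback reduction}

\begin{lemma}\label{lem:feedback}
Let $b\ge16$ be a power of two, and let $n\ge32b$, $r=\lfloor n/(32b)\rfloor$ and
$k=br$. Every $n\times n$ unitary $U$ can be applied exactly with one call of size
$n-k$, together with $O(\log^3b)$ calls of size $2r$ and other steps. These calls
use $2^{O(\log^2b)}$ stored unitaries.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:corner} to the columns of the last $k$ rows of $U$. After a
permutation of the columns, which costs one step, we have
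\[
U=\begin{pmatrix}D&F\\G&H\end{pmatrix},\qquad H\in\mathbb C^{k\times k},\quad\norm H\le1/2 .
\]
For a $k\times k$ unitary $Z$ define
\[
W=(I-ZH)^{-1}ZG,\qquad W'=(I-Z^*H^*)^{-1}Z^*F^*,\qquad \Sigma=D+FW .
\]
The vector $w=Wx$ satisfies $w=Z(Gx+Hw)$, so $U(x,w)=(\Sigma x,Z^*w)$. Comparing
norms shows that $\Sigma$ is unitary. Applying $U^*$ shows that $w'=Z^*w$ satisfies
$w'=Z^*(F^*\Sigma x+H^*w')$, that is, $w'=W'\Sigma x$. With $J=\binom IW$ and
$J'=\binom I{W'}$ we thus have $UJ=J'\Sigma$, or equivalently
\begin{equation}\label{eq:inter}
J'^*U=\Sigma J^* .
\end{equation}

Let $d=6+\log b$, let $p\in(b,2b]$ be a prime, and put $\Omega=\Z_p^{d+1}$. For
$j\in\{1,\dots,b\}$ let $f(j)=(1,j,\dots,j^d)\in\Omega$. For $a\in\Omega$ let $Z_a$
multiply the $j$-th block of $r$ coordinates by
$\exp(2\pi i\langle a,f(j)\rangle/p)$. Using the subscript $a$ for the matrices
built from $Z_a$, set
\[
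E=\frac1{\sqrt{|\Omega|}}\sum_a\ket a\otimes J_a^*,\qquad
E'=\frac1{\sqrt{|\Omega|}}\sum_a\ket a\otimes J_a'^*,\qquad
\mathbf\Sigma=\sum_a\ket a\langle a|\otimes\Sigma_a .
\]
Equation \eqref{eq:inter} says that $E'U=\mathbf\Sigma E$.

We first show that $E$ is close to an isometry. Writing $X=ZH$ and using
$GG^*=I-HH^*$, we have
\[
W=\sum_{t\ge0}X^tZG,\qquad
WW^*=(I-X)^{-1}(I-XX^*)(I-X^*)^{-1}=I+\sum_{t\ge1}\big(X^t+(X^*)^t\big).
\]
A homogeneous polynomial in $Z_a$ of degree between $1$ and $d<p$ has average zero
over the first coordinate of $a$. Since $E^*E$ is the average of $J_aJ_a^*$ and
$\norm X\le1/2$, we get $\norm{E^*E-I}\le2^{2-d}$. The isometry $V=E(E^*E)^{-1/2}$
therefore satisfies $\norm{V-E}\le2^{2-d}$.

Next we show that $V$ is close to a block sparse matrix. Let $E_0$ be obtained from
$E$ by keeping only the terms $t<d$ in
$W^*=\sum_tG^*Z^*(H^*Z^*)^t$. Then $\norm{E-E_0}\le2^{1-d}$, and so
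$\norm{V-E_0}\le2^{3-d}=1/(8b)$. Write the register $a$ in the Fourier basis. Each
kept term splits into pieces of frequency $-(f(j_0)+\dots+f(j_t))$, and such a piece
is supported on block column $j_t$ of $W^*$. The frequency gives the size of the
multiset $\{j_0,\dots,j_t\}$ and its first $d$ power sums modulo $p$. By Newton's
identities it determines the multiset. A nonzero frequency thus involves at most
$d$ block columns, while frequency zero carries only the matrix $(I\ \,0)$.

Split the remaining $n-k$ coordinates into blocks of size at most $r$. There are now
$\lceil n/r\rceil\le64b$ block columns and at most $64b|\Omega|$ block rows, and
$1/(8b)\le(64b)^{-1/2}$. Hence Lemma~\ref{lem:sparse}, followed by a Fourier
transform, applies $V$ within the stated bounds. The same holds for
$V'=E'(E'^*E')^{-1/2}$, because $E'$ is the same construction for $U^*$ and $Z_a^*$.

Finally, $E'U=\mathbf\Sigma E$ gives $E'^*E'=UE^*EU^*$, and so
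$V'U=\mathbf\Sigma V$. We apply $V$, then $\mathbf\Sigma$, which is one call of size
$n-k$, and then the inverse of the circuit for $V'$. On input $x$, the state before
the last stage is $V'Ux$. The output is therefore $Ux$ with all ancillas zero.
\end{proof}

\begin{theorem}\label{thm:prog}
There is a constant $K=O(\gamma^{-2}\log^2(1/\gamma))$ such that every $n\times n$
unitary has a program with $O(n^\gamma)$ steps, whose tables can be computed
classically in time $\tO(n^K)$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:feedback} recursively with a constant $b$. A unitary of
dimension below $32b$ is a product of $O(b^2)$ two-level unitaries. For larger $n$
we have $k\ge n/64$ and $2r\le n/b$, and the number of steps satisfies
\[
T(n)\le T(n-k)+Q\,T(2r),\qquad Q=O(\log^3b).
\]
Choose $b$ with $Qb^{-\gamma}\le\gamma/64$, for which
$\log b=O(\gamma^{-1}\log(1/\gamma))$ is enough. Since
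$(63/64)^\gamma\le1-\gamma/64$, induction gives $T(n)=O(n^\gamma)$. The stored
unitaries form a tree of depth $O(\log n)$ and branching $2^{O(\log^2b)}$, with
polynomial work at each node. This gives $K=O(\log^2b)$.

It remains to discuss finite precision. The selection in Lemma~\ref{lem:corner}
tolerates a constant error in the scores. All other inverses and square roots are
taken of matrices with bounded condition number, and QR factorization is backward
stable. So if a node receives a matrix that is $\eta$-close to a unitary, it
produces matrices that are $\mathrm{poly}(n)\eta$-close to unitaries which
implement it up to error $\mathrm{poly}(n)\eta$. The tree has depth $O(\log n)$ and
the program has polynomially many steps. Hence
$O(\log^2n+\log(1/\varepsilon))$ bits give total error $\varepsilon$.
\end{proof}

From now on we allow $K$ to be increased by an additive constant.

\begin{corollary}\label{cor:be}
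Let $A$ be an $N\times N$ matrix with $\norm A\le\alpha$, and let $1\le r\le N$.
After preprocessing in time $\tO(N^2r^K)$, the matrix $A$ has a block encoding with
normalization $2\alpha$ that takes time $\tO(\sqrt{N/r}\;r^\gamma)$.
\end{corollary}
\begin{proof}
Split $A/(2\alpha)$ into block columns of width $r$. Controlled on the block index,
apply the corresponding block column by Lemma~\ref{lem:tall} and
Theorem~\ref{thm:prog}. Projecting the index onto the uniform superposition gives
normalization $O(\alpha\sqrt{N/r})$, which we reduce by part 2 of Fact~\ref{fact}.
There are $O(N^2/r^2)$ stored unitaries, and the QR factorizations take time
$\tO(N^2r)$ in total.
\end{proof}

\section{Exact matrix-vector products}\label{sec:exact}

Let $A\in\Z^{n\times n}$ and $v\in\Z^n$ have entries of absolute value at most
$2^\ell$. Partition $A$ into $r\times r$ blocks $A_{IJ}$, padding with zeros, and
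$v$ into the corresponding pieces $v_J$. Let $\mathcal P$ be the shortest initial
segment of the primes whose product exceeds $2r4^\ell$. By Chebyshev's estimate,
every prime in $\mathcal P$ is $O(\ell+\log r)$.

\begin{algorithm}[H]
\caption{Exact matrix-vector product.}\label{alg:exact}
\textbf{Preprocessing.} For every block $A_{IJ}$ and every $p\in\mathcal P$, find a
matrix $A_{IJ,p}\equiv A_{IJ}\pmod p$ by Lemma~\ref{lem:lift}. Store it by
Corollary~\ref{cor:be} with $N=r$.

\smallskip\textbf{Product.}
\begin{enumerate}
\item For every $I,J$ and $p\in\mathcal P$:
\begin{enumerate}
\item Store the vector $v_{J,p}$ of residues of $v_J$ in $\{0,\dots,p-1\}$.
\item Estimate every coordinate of $A_{IJ,p}v_{J,p}$ to error $1/3$ by
Lemma~\ref{lem:tom}.
\item Round to the nearest integers and reduce modulo $p$.
\end{enumerate}
\item Recover each $A_{IJ}v_J$ by Chinese remaindering, and sum over $J$.
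\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:exact}
For every $1\le r\le n$, the preprocessing in Algorithm~\ref{alg:exact} is
classical and takes expected time $\tO(n^2r^K)$. An entry of $A$ can be changed in
expected time $\tO(r^K)$. For every $v$, the algorithm outputs $Av$ exactly, with
high probability, in time $\tO(n^2/r^{1/2-\gamma})$. In particular, for $r=n$ a
product takes time $\tO(n^{1.5+\gamma})$.
\end{theorem}
\begin{proof}
There are $O(n^2/r^2)$ blocks and $\tO(1)$ primes, and a change of one entry affects
one block. This gives the first two bounds.

We have $\norm{A_{IJ,p}}=O(p\sqrt r)$ and $\norm{v_{J,p}}\le p\sqrt r$. Their product
therefore has a block encoding with normalization $\alpha=O(p^2r)$ that takes time
$\tO(r^\gamma)$. Step 1(b) uses Lemma~\ref{lem:tom} with
$\eta=\Theta(1/(p^2\sqrt r))$, so it takes time
$\tO(p^2r^{1.5+\gamma})=\tO(r^{1.5+\gamma})$. Summing over the blocks and primes
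gives the running time.

The vector $A_{IJ,p}v_{J,p}$ is integral, so rounding recovers it exactly. It is
congruent to $A_{IJ}v_J$ modulo $p$. The entries of $A_{IJ}v_J$ have absolute value
at most $r4^\ell$, so they are determined by their residues.
\end{proof}

The guarantee holds for every vector and every outcome of the preprocessing, so the
vectors may be chosen adaptively. The algorithm uses $\tO(1)$ qubits. A matrix over
a fixed finite field defines a linear map over the prime field, so the theorem
covers that case too. Taking $\gamma=1/4$ and $r=\lceil k^{1/(2K)}\rceil$ gives the
following.

\begin{corollary}\label{cor:omv}
There is a constant $\beta>0$ such that $k\le n$ online products with an
$n\times n$ matrix, over the integers or a fixed finite field, take total quantum
time $\tO(n^2k^{1-\beta})$, preprocessing included.
\end{corollary}

For real matrices we can choose between an approximate and an exact product.

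\begin{corollary}\label{cor:real}
Let $A\in\R^{N\times N}$ have $\norm A\le1$, and let $0<\eta<1$. After polynomial
preprocessing, for any $v$ one can compute $w$ with $\norm{w-Av}\le\eta\norm v$ in
time $\tO(N^{1+\gamma}\min\{1/\eta,\sqrt N\})$.
\end{corollary}
\begin{proof}
The first bound is Lemma~\ref{lem:tom} with Corollary~\ref{cor:be} for $r=N$. For
the second, round $A$ and $v/\norm v$ to $O(\log(N/\eta))$ bits and apply
Theorem~\ref{thm:exact}.
\end{proof}

When the vector changes slowly, most of the products can be approximate.

\begin{lemma}\label{lem:track}
Let $A$ be as in Corollary~\ref{cor:real}, and let $v_0,\dots,v_H$ arrive online with
$\norm{v_t-v_{t-1}}\le\Delta$. For $0<\tau\le\Delta$, one can compute online vectors
$w_t$ with $\norm{w_t-Av_t}\le\tau$ in total time
$\tO(N^{1.5+\gamma}+HN^{1+\gamma}\Delta/\tau)$.
\end{lemma}
\begin{proof}
Put $\tau'=\tau/(2+\log H)$, and compute $w_0$ to error $\tau'$ by the second bound
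of Corollary~\ref{cor:real}. For $t\ge1$, let $2^j$ be the largest power of two
dividing $t$. Let $w_t$ be $w_{t-2^j}$ plus an estimate of $A(v_t-v_{t-2^j})$ with
error $\tau'$. This takes time $\tO(N^{1+\gamma}2^j\Delta/\tau)$, and each value of
$j$ occurs at most $H/2^j$ times. Every $w_t$ is a sum of at most $2+\log H$
estimates.
\end{proof}

We end the section by showing that the cost $n\alpha$ is necessary when a block
encoding is used as a black box.

\begin{proposition}\label{prop:lb}
For integers $1\le\alpha\le n$, computing $Av$ modulo $2$ from a block encoding of
$A\in\{0,1\}^{n\times n}$ with normalization $\alpha$ needs $\Omega(n\alpha)$ uses in
the worst case.
\end{proposition}
\begin{proof}
Let $A$ be supported on $\alpha$ cyclic diagonals. It is a sum of $\alpha$ shifted
diagonal matrices, so it has a block encoding with normalization $\alpha$ that makes
$O(1)$ queries to its entries. For the all-ones vector $v$, the product reveals the
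parity of $n\alpha$ arbitrary bits. This needs $\Omega(n\alpha)$ queries \cite{BBCMW}.
\end{proof}

An integer matrix with half of its entries odd has norm at least $\sqrt{n/2}$. In
this black box sense the exponent $3/2$ is the best possible. We do not claim a
lower bound for arbitrary data structures.

\section{Analysis of an inexact Newton step}\label{sec:step}

For $S\succ0$, a symmetric $Y$ and $\nu>0$, the distance to the central path is
$d(S,Y,\nu)=\norm{I-S^{1/2}YS^{1/2}/\nu}_F$. If it is less than $1$, then $Y\succ0$.
The Newton matrix of \cite{KP18} is the linear map on $\R^m\times\R^{n\times n}$
given by
\[
M(dx,dY)=\big((\A^Tdx)\,Y+S\,dY,\ \A\,dY\big).
\]
The matrix $dY$ that solves a Newton system need not be symmetric, so we symmetrize
it before updating. This gives the HKM direction, and the following lemma is the
short step analysis of \cite{Mon} with room for errors.

\begin{lemma}\label{lem:step}
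Suppose that $\norm S,\norm Y\le1$ and $d(S,Y,\nu)\le0.1$. Let
$\nu'=(1-0.1/\sqrt n)\nu$, and let $M(dx,dY)=(\nu'I-SY,0)$. Let $S'$ and $Y'$ be
symmetric matrices within Frobenius distance $\nu/100$ of $S+\A^Tdx$ and
$Y+\sym(dY)$ respectively. Then $S',Y'\succ0$ and $d(S',Y',\nu')\le0.1$.
\end{lemma}
\begin{proof}
Scale primal matrices by $X\mapsto S^{-1/2}XS^{-1/2}$ and dual matrices by
$X\mapsto S^{1/2}XS^{1/2}/\nu$. This preserves the distance if $\nu$ is replaced by
$1$ and $\nu'$ by $\sigma=\nu'/\nu\ge0.9$. Denote the images of $Y$, $\A^Tdx$ and
$dY$ by $Y_0$, $P$ and $Q$. Then
\[
PY_0+Q=\sigma I-Y_0,\qquad\Tr(PQ)=0,\qquad\norm{Y_0-I}_F\le0.1 .
\]
Put $\rho=\norm{P+Q}_F=(\norm P_F^2+\norm Q_F^2)^{1/2}$. From
$P+Q=\sigma I-Y_0-P(Y_0-I)$ we get $\rho\le0.2+0.1\rho$. So $\rho\le2/9$ and
$\norm{PQ}_F\le\rho^2/2\le2/81$. Moreover $(I+P)(Y_0+Q)=\sigma I+PQ$, which gives
\[
Y_0+\sym(Q)-\sigma(I+P)^{-1}=\sym\big((I+P)^{-1}PQ\big).
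\]

The images of $S'$ and $Y'$ are $\widehat S=I+P+E_1$ and
$\widehat Y=Y_0+\sym(Q)+E_2$. Since $0.9\nu S^{-1}\preceq Y\preceq I$, we have
$\norm{E_1}_F\le1/90$. Since $\norm S\le1$, we have $\norm{E_2}_F\le1/100$. The
eigenvalues of $\widehat S$ thus lie in $[69/90,111/90]$, and
\[
\norm{\widehat Y-\sigma\widehat S^{-1}}_F
\le\frac97\cdot\frac2{81}+\frac1{100}+\frac97\cdot\frac{90}{69}\cdot\frac1{90}<0.061 .
\]
It follows that
$d(S',Y',\nu')\le\norm{\widehat S}\,\norm{\widehat Y-\sigma\widehat S^{-1}}_F/\sigma<0.1$.
\end{proof}

\section{The quantum interior point method}\label{sec:ipm}

As in \cite{KP18}, we start from a strictly feasible point near the central path,
and $\kappa$ is a bound that holds for all iterates. Precisely, we assume that the
instance is scaled so that $\norm\A\le1$ and all iterates have
$\norm S,\norm Y\le1$, and that we know $\kappa\ge1$ with $\norm{M^{-1}}\le\kappa$ at
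all iterates. Then $\norm M\le3$. The dimension $N$ of $M$ is $O(n^2)$ for SDPs and
$O(n)$ for LPs, where $dY$ is diagonal. We pad $\A$ to a square matrix, and
preprocess $\A$ and $\A^T$ by Corollaries~\ref{cor:be} and~\ref{cor:real}.

\subsection{A high precision Newton system solver}

\begin{lemma}\label{lem:solve}
Suppose that $M$ has a block encoding with normalization $O(1)$ that takes time
$T_M$. Given $g$ with $\norm{M^{-1}g}\le\Delta$, and $0<\tau\le\Delta$, one can
compute $M^{-1}g$ to error $\tau$ in $O(\log(2\Delta/\tau))$ rounds. A round takes
time $\tO(N\kappa T_M)$, plus one product with $M$ to relative error
$\Theta(\tau/(\kappa\Delta))$.
\end{lemma}
\begin{proof}
We first show how to compute $z=M^{-1}h$ to error $\norm z/4$, for any stored vector
$h\ne0$. We add a reference coordinate, as in \cite{Dal24}, to fix the sign and the
scale. Find $\lambda\in(1\pm0.01)\norm z$ by part 4 of Fact~\ref{fact}. The system
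with matrix $(\norm h/\lambda)I\oplus M$ and right hand side $(\norm h\ket0,h)$ has
condition number $O(\kappa)$ and solution $(\lambda\ket0,z)$. By
Lemma~\ref{lem:sample}, $\tO(N)$ copies of its solution state give
$2\lambda z/(\lambda^2+\norm z^2)$ to Euclidean error $0.1$. Multiplying by
$\lambda$ gives $z$ to error less than $\norm z/4$.

Now start from $z_0=0$. In round $t$, compute $h_t$ within $\tau/(4\kappa)$ of
$g-Mz_t$, estimate $M^{-1}h_t$ as above, and add the estimate to $z_t$. The errors
$\delta_t=\norm{z_t-M^{-1}g}$ satisfy
$\delta_{t+1}\le(\delta_t+\tau/4)/4+\tau/4$. Hence
$\delta_t\le4^{-t}\Delta+5\tau/12$. In particular $\norm{z_t}=O(\Delta)$, which gives
the accuracy needed for the products.
\end{proof}

\subsection{Semidefinite programs}

In Algorithm~\ref{alg:ipm}, $\tau$ always denotes $\nu/(1000\kappa)$ for the current
value of $\nu$. Errors of matrices are measured in the Frobenius norm.

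\begin{algorithm}[H]
\caption{Quantum interior point method with residual correction.}\label{alg:ipm}
\textbf{Input:} Accuracies $\epsilon,\xi\in(0,1)$, and $(x,S,Y,\nu)$ with
$S=\A^Tx-B\succ0$, $\A Y=c$ and $d(S,Y,\nu)\le0.1$.
\begin{enumerate}
\item Set $e=0$.
\item While $\nu>\epsilon/(2n)$:
\begin{enumerate}
\item Let $\nu'=(1-0.1/\sqrt n)\nu$. Compute $(\overline{dx},\overline{dY})$ within
$\tau$ of $M^{-1}(\nu'I-SY,e)$.
\item Update $x\leftarrow x+\overline{dx}$,
$Y\leftarrow Y+\sym(\overline{dY})$ and $\nu\leftarrow\nu'$.
\item Replace $S$ by a symmetric estimate of $\A^Tx-B$, and $e$ by an estimate of
$c-\A Y$, both with error at most $\tau$.
\end{enumerate}
\item Recompute $e$ with error $\min\{\tau,\xi/2\}$. Perform 2(a) with that accuracy,
and then 2(b).
\item Output $(x,Y)$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:correct}
Algorithm~\ref{alg:ipm} performs $O(\sqrt n\log(2n/\epsilon))$ iterations. Its output
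satisfies
\begin{equation}\label{eq:out}
\A^Tx-B\succ0,\qquad Y\succ0,\qquad\norm{\A Y-c}\le\xi,\qquad
\Tr\big((\A^Tx-B)Y\big)\le\epsilon .
\end{equation}
\end{lemma}
\begin{proof}
Initially $\nu\le1/0.9$, which gives the number of iterations. We show by induction
that every iteration starts with $d(S,Y,\nu)\le0.1$ and $\norm{c-\A Y}\le3\tau$.

These bounds give $\norm e\le4\tau$. The computed step is therefore within
$4\kappa\tau+\tau\le5\nu/1000$ of the step $(dx,dY)$ in Lemma~\ref{lem:step}. The old
and the new $S$ are each within $\tau$ of the true slack. So the new $S$ is within
$7\nu/1000$ of $S+\A^Tdx$, the new $Y$ is within $5\nu/1000$ of $Y+\sym(dY)$, and
Lemma~\ref{lem:step} gives the first bound for the next iteration.

The $A^{(k)}$ are symmetric, so $\A\sym(\overline{dY})=\A\,\overline{dY}$. The new
dual residual is thus
\[
(c-\A Y-e)+(e-\A\,\overline{dY}).
\]
Both terms have norm at most $\tau$, and $\tau$ shrinks by a factor no smaller than
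$0.9$. This gives the second bound.

In step 3 both terms have norm at most $\xi/2$. The argument above also applies with
the new $S$ equal to the true slack. The output therefore has
$d(\A^Tx-B,Y,\nu)\le0.1$, and its gap is at most $1.1n\nu\le\epsilon$.
\end{proof}

\begin{theorem}\label{thm:sdp}
For SDPs, Algorithm~\ref{alg:ipm} finds $(x,Y)$ satisfying \eqref{eq:out} with high
probability, in the following running times.
\begin{enumerate}
\item After polynomial time preprocessing of $\A$, the time is
$\tO(n^3\kappa+n^{3.5+\gamma})$.
\item With preprocessing included, the time is
$\tO(n^{4.5-\beta}+n^{3.5-\beta}\kappa)$ for an absolute constant $\beta>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
With matrices vectorized by rows,
\[
M=\begin{pmatrix}(I\otimes Y)\A^T&S\otimes I\\0&\A\end{pmatrix}.
\]
We store $S$ and $Y$ in every iteration. Their Frobenius norms are at most $\sqrt n$,
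so by Fact~\ref{fact} they have block encodings with normalization $2$ that take time
$\tO(\sqrt n)$. With Corollary~\ref{cor:be} for $\A$, we get
$T_M=\tO(\sqrt n+\sqrt{N/r}\;r^\gamma)$.

We use Lemma~\ref{lem:solve} for step 2(a), with $\Delta=\max\{\tau,\kappa\norm g\}$.
An iteration then makes $\tO(1)$ products with $\A$ and $\A^T$, which we compute by
rounding and Theorem~\ref{thm:exact}. It also makes $\tO(1)$ classical products of
$n\times n$ matrices. It therefore takes time
\[
\tO\big(N\kappa T_M+N^2/r^{1/2-\gamma}+n^3\big),
\]
and there are $\tO(\sqrt n)$ iterations. Part 1 follows by taking $r=N$ and replacing
$\gamma$ by $\gamma/2$. For part 2 take $\gamma=1/4$ and
$r=\lceil n^{1/(4K)}\rceil$. The preprocessing then takes time $\tO(n^{4.25})$, and
the bound holds with $\beta=1/(16K)$.
\end{proof}

We add three remarks.

First, the dependence on $\kappa$ remains. For most SDPs $\kappa$ grows as $\epsilon$
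decreases, and the improvement is in the dependence on $n$ and $\xi$. Our $\kappa$ is
the condition number of $M$, whereas the bound in \cite{KP18} also involves the
condition number of $Y\oplus Y^{-1}$.

Second, for $m=\Theta(n^2)$ and $\kappa\le n$, part 2 is below the bound
$n^{4.5+o(1)}$ of \cite{HJSTZ,SZ26}, even though it counts the time to read and
preprocess the input. Those classical algorithms need no bound on $\kappa$.

Third, $K$ is large and $\beta$ is correspondingly small. The data structure also
needs more than the polylogarithmic update time required in \cite{KP18}, although
the update time can be made $n^\delta$ for any $\delta>0$. We do not know whether
truly subquadratic exact products are possible with $\tO(n^2)$ memory, or whether the
exponent $3/2$ can be lowered with polynomial memory.

\subsection{Linear programs}

For LPs an exact product in every iteration would cost $n^{2+\gamma}$ in total, which
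is more than the input size. Lemma~\ref{lem:track} avoids this.

\begin{theorem}\label{thm:lp}
For LPs, after polynomial time preprocessing of $\A$, Algorithm~\ref{alg:ipm} finds
$(x,Y)$ satisfying \eqref{eq:out} with high probability in time
$\tO(n^{1.5+\gamma}\kappa^3)$.
\end{theorem}
\begin{proof}
The matrices $S$ and $Y$ are diagonal, so $T_M=\tO(n^\gamma)$ and
$\norm{\nu'I-SY}_F\le0.2\nu$. As $\norm e\le4\tau$, both the exact and the computed
step have norm at most $\Delta=\kappa\nu$.

In step 2(a), Lemma~\ref{lem:solve} thus needs products with relative error
$\Theta(\kappa^{-3})$. By Corollary~\ref{cor:real}, the step takes time
$\tO(n^{1+\gamma}\kappa^3)$.

For step 2(c), divide the run into $\tO(1)$ phases of $\lceil\sqrt n\rceil$
iterations. Within a phase $\nu$ changes by a constant factor, so
$\Delta/\tau=O(\kappa^2)$. Lemma~\ref{lem:track} provides all the estimates of
$\A^Tx$ and $\A Y$ for the phase in time $\tO(n^{1.5+\gamma}\kappa^2)$.

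Step 3 uses $\tO(1)$ exact products and takes time
$\tO(n^{1.5+\gamma}+n^{1+\gamma}\kappa)$. Summing over the $\tO(\sqrt n)$ iterations
gives the result.
\end{proof}

If the LP has a unique nondegenerate primal-dual optimum, then $M$ is invertible at
the optimum and $\kappa$ stays bounded as $\epsilon\to0$. The preprocessing does not
depend on $B$ or $c$. Once a constraint matrix has been stored, every well
conditioned LP with that matrix can therefore be solved from a central starting
point, to polylogarithmically many digits, in time sublinear in the size of the
matrix.

\end{document}
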